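\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{fact}{Fact}
\newtheorem*{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\clip}{\operatorname{clip}_T}
\newcommand{\negl}{\operatorname{negl}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Decode}{\mathsf{Decode}}
\newcommand{\Latent}{\mathsf{Latent}}
\newcommand{\Cand}{\mathsf{Cand}}
\newcommand{\Ideal}{\mathsf{Ideal}}
\newcommand{\Succ}{\mathsf{Succ}}

\begin{document}
\title{Provably Secure Diffusion Watermarking with Optimal Radius Against Removal Adversaries Who Hold the Key}
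\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Undetectable latent-based watermarks have recently been defended against efficient adversaries who query the detector. The known guarantees are a factor $\sqrt2$ from white noise for batched queries, and an angle of at most $54.7^\circ$ for adaptive queries. Both rest on a secret rotation and lapse if the detector leaks. We construct an undetectable watermark for $\mathcal N(0,I_d)$ that needs no rotation. A computationally unbounded adversary who holds every key does no better against it than white noise of the \emph{same} magnitude. The detector accepts the entire ball of radius $\rho\sqrt d$ around each sample, and no efficient holder of the detection key can find an accepted point outside these balls. The construction uses any zero-bit pseudorandom code that tolerates a worst-case error rate $\tau>0$, and $\rho$ tends to $1$ as $\tau$ tends to $1/2$. Both the factor and the limiting radius are optimal, and a code with constant worst-case tolerance is necessary. Such codes are known under a permuted Reed--Solomon assumption. Under subexponential LPN instead, the same scheme attains factor $1$ and every radius $\rho<1$, or every angle below $90^\circ$, against adaptive detector queries. The results are asymptotic and concern the latent space.
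\end{abstract}

\section{Introduction}

A latent diffusion model can be watermarked by planting a codeword of a pseudorandom error-correcting code (PRC) \cite{cg} in the signs of its Gaussian starting point \cite{gzs}. The mark is undetectable, but it is cheap to remove, since many coordinates lie close to zero. Lee, Fang, Wang and Chang \cite{ccs} demonstrated this and proposed to hide the coordinate system behind a secret rotation.

Two later works by Lee and Chang give the adversary access to the detector. The first \cite{lc1} allows one batch of queries, a model called REM2. Its main theorem states that, against a combination of long-term and one-time rotations, an efficient adversary is no stronger than white noise with a $\sqrt2$ times larger budget. The second \cite{lc2} allows adaptive queries (REM3) and measures distortion by angle. It excludes removal up to a threshold below $\min\{\pi\tau,\arccos(1/\sqrt3)\}$, where $\tau$ is the error tolerance of the code. In Euclidean terms this is a radius below $\sqrt{2/3}\cdot\sqrt d$.

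Both results require the rotation to stay secret. Yet a leaked detector is among the threats that motivate \cite{lc1}, and keeping a watermark robust after its detection key is published is a recognized goal \cite{sok}. We therefore consider an adversary who holds all keys and has unlimited computing power. We call this model REM4. We show that a suitable scheme concedes to this adversary neither a constant factor over white noise nor, in the limit, any part of the radius.

Two obstacles have to be overcome. The first is geometric: a detector that reads only signs cannot reach the optimal radius once its basis is known. We make each Gaussian coordinate close to a normalized \emph{sum} of $K$ bits, taken from $K$ different codewords, and we let the detector round at \emph{every} threshold. A point within $\rho\sqrt d$ of the sample remains correlated with this sum. Hence some rounding of it is close to one of the codewords.

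The second obstacle is ambiguity. At such distances one point can be near several samples, and a key holder can mix in further codewords at will. We use random pads to keep the number of decodings small on all inputs at once, and list recovery to find them. Each decoding describes a complete latent. The detector checks a signature on it, rebuilds the latent, and measures the distance to its input.

Our contributions are as follows.
\begin{enumerate}
\item \emph{Factor $1$ under key exposure.} From any PRC with the worst-case decoding property assumed in \cite{lc1}, we obtain a $1$-REM4-secure scheme with radius $\rho\sqrt d$ for every $\rho<\rho^*(\tau)$. Here $\rho^*(\tau)$ is positive for all $\tau>0$ and tends to $1$ as $\tau\to1/2$. The scheme remains unforgeable if the detection key is public (Theorem~\ref{thm:it}).
\item \emph{Optimal radius under adaptive queries from LPN.} With a weaker code, the scheme is $1$-REM3-secure and undetectable in the presence of the detector (Theorem~\ref{thm:comp}). Under subexponential LPN this holds for every $\rho<1$. An angular variant reaches every angle below $\pi/2$ (Corollaries~\ref{cor:inst} and~\ref{cor:angle}).
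\item \emph{Tightness.} No sound scheme has a radius above $1$, or a positive radius and a factor below $1$. Any undetectable, sound scheme with REM4 radius at least $0.61$ yields a worst-case PRC (Theorem~\ref{thm:tight}).
\end{enumerate}

\section{Background}

\subsection{Latent-Based Watermarking}
A latent diffusion model maps a prompt and a starting point drawn from $\cD=\mathcal N(0,I_d)$ to an image. A latent-based watermark changes how the starting point is drawn. Its detector runs on an estimate of the starting point obtained by inverting the model. As in \cite{ccs,lc1,lc2}, perturbations are measured in this latent space. We write $\|\cdot\|$ for the Euclidean norm, $d_H$ for Hamming distance, $\odot$ for the entrywise product, and $\Phi$ for the standard normal distribution function. We set $\sgn(0)=1$.

\emph{Conventions.} The security parameter is $\lambda$, and primitives are secure against non-uniform probabilistic polynomial-time (PPT) adversaries. An event holds \emph{with overwhelming probability} if it fails with probability $\negl(\lambda)$. Algorithms use finite precision. A coordinate of $\cD$ is $\Phi^{-1}(U)$, evaluated to within $2^{-\lambda}$, where $U$ is the midpoint of a random one of $2^\lambda$ equal subintervals of $(0,1)$. This changes the expectations below by $o(1)$, which our strict inequalities absorb. Budgets have polynomial bit length, and white noise is rounded so that its norm does not decrease.

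\subsection{Pseudorandom Error-Correcting Codes}\label{sec:prc}
A \emph{zero-bit PRC} of length $n=\lambda^{\Theta(1)}$ has a key $k_1$, a randomized encoder $\Enc(k_1)\in\{\pm1\}^n$, and a deterministic decoder $\Dec(k_1,\cdot)\in\{0,1\}$, all efficient. It satisfies two conditions.
\begin{itemize}
\item \emph{Pseudorandomness.} Polynomially many encodings are computationally indistinguishable from independent uniform strings.
\item \emph{Soundness.} Each fixed string is accepted with negligible probability over the key.
\end{itemize}
For a constant $\tau\in(0,1/2)$ we use two levels of robustness.
\begin{itemize}
\item The code is \emph{$\tau$-well-behaved} if, with overwhelming probability over $k_1$ and $c\gets\Enc(k_1)$, the decoder accepts every $z$ with $d_H(z,c)\le\tau n$.
\item The code is \emph{adaptively $\tau$-robust} if a PPT adversary with an encoding oracle has negligible probability of producing a rejected string within distance $\tau n$ of an encoding that it received.
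\end{itemize}
The first property implies the second by a union bound. It is the property assumed in \cite{ccs,lc1}, and it is called strongly adaptive robustness in \cite{cggmw}. The code in \cite{lc1} carries a nonce as its message. It gives a zero-bit code if one stores a random message in the key and accepts exactly the strings that decode to that message.

Alrabiah, Ananth, Christ, Dodis and Gunn \cite[Theorem 1]{aacdg} prove that, for every $\tau<1/2$, the zero-bit code of \cite{cg} is adaptively $\tau$-robust with suitable parameters. It is pseudorandom if learning parity with noise (LPN) in dimension $g$ is hard for time $2^{O(\sqrt g)}$. We call this assumption \emph{subexponential LPN}. Well-behaved codes for every $\tau<1/2$ follow from the permuted Reed--Solomon assumption of \cite{cggmw}. Appendix~\ref{app:rs} states that assumption and gives the short derivation.

\subsection{List Recovery and Quantile Coupling}
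We use two published results.

\begin{fact}[Guruswami--Sudan \cite{gs}]
Let $\F$ be a finite field. Given $M$ distinct points of $\F^2$ and integers $\kappa\ge1$ and $t>\sqrt{\kappa M}$, one can list all polynomials of degree less than $\kappa$ that pass through at least $t$ of the points, in time polynomial in $M$ and $|\F|$.
\end{fact}

\begin{fact}[Tusn\'ady's inequality, see \cite{cp}]
Let $Z\sim\mathcal N(0,1)$, and let $B\sim\mathrm{Bin}(K,1/2)$ be a nondecreasing function of $Z$. Then almost surely $|B-K/2-\sqrt K Z/2|\le1+Z^2/8$.
\end{fact}

\section{Problem Setup}

A scheme has three efficient algorithms. $\mathsf{KeyGen}$ outputs a key $k$, part of which is the detection key $dk$. $\Sample(k,m)$ outputs a latent that carries a message $m$ of fixed polynomial length, possibly zero. The deterministic $\Decode(dk,q)$ outputs a set of messages. The verdict $\cO(q)$ is $1$ if this set is nonempty and $0$ otherwise. The scheme is \emph{sound} if each fixed input is rejected with overwhelming probability.

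\subsection{Threat Model}
We extend the hierarchy of \cite{lc1}. In its IND1 game, the adversary must distinguish polynomially many samples from independent draws of $\cD$. Table~\ref{tab:models} compares the removal results.

\begin{table*}[t]
\centering
\caption{Removal guarantees for undetectable latent-based watermarks. The first three rows are as stated in the cited works. Radii are in units of $\sqrt d$.}
\label{tab:models}
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Model & Adversary & Factor over white noise & Extent of protection\\
\midrule
\cite{ccs} & REM1 & PPT, samples only & $1$ & set by the code\\
\cite{lc1} & REM2 & PPT, one batch of detector queries & $\sqrt2$ & set by the code\\
\cite{lc2} & REM3 & PPT, adaptive detector queries & $1$ (in angle) & angle $<54.8^\circ$, radius $<0.82$\\
This work (subexponential LPN) & REM3 & PPT, adaptive detector queries & $1$ & any radius $<1$, or any angle $<90^\circ$\\
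This work (well-behaved PRCs) & REM4 & unbounded, holds all keys & $1$ & any radius $<1$, or any angle $<90^\circ$\\
\bottomrule
\end{tabular}
\end{table*}

Fix $R=\rho\sqrt d$. If latents $Y_1,Y_2,\dots$ have been issued with messages $m_1,m_2,\dots$, the \emph{ideal detector} returns
\[
\Ideal(q)=\{m_t:\|q-Y_t\|\le R\}.
\]

\subsubsection{IND2: Undetectability with Detector Access}
A PPT adversary adaptively queries two oracles. In the real world they are $\Sample(k,\cdot)$ and $\Decode(dk,\cdot)$. In the ideal world the first issues fresh draws of $\cD$ and the second is $\Ideal$. A scheme is IND2-secure if the two worlds are indistinguishable. This implies IND1.

\subsubsection{REM3: Adaptive Detector Access}
A PPT adversary adaptively queries $\Sample$ and $\Decode$. At some point it receives a fresh sample $Y$, after which it may continue to query. It finally outputs $q$.

\subsubsection{REM4: Key Exposure}
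A computationally unbounded adversary receives the whole key $k$ and chooses a message. It receives a fresh sample $Y$ for that message, together with the sampler's coins, and outputs $q$.

\smallskip
In both removal games, $\Succ(\cA,\epsilon)$ is the probability that $\|q-Y\|\le\epsilon$ and $\cO(q)=0$. The baseline $\cA_w$ adds a uniformly random vector of norm $\epsilon$ to a sample, and $\Succ(\cA_w,\epsilon)$ is the probability that the result is rejected. A scheme is \emph{$c$-REM$i$-secure} if, for all adversaries in that model and all budgets $\epsilon$,
\[
\Succ(\cA,\epsilon)\le\Succ(\cA_w,c\epsilon)+\negl(\lambda).
\]
It \emph{has REM$i$ radius $\rho$} if $\Succ(\cA,\rho\sqrt d)$ is negligible for all these adversaries. Both measures matter, since a detector that tolerates no perturbation at all has factor $1$.

\subsubsection{Forgery with a Public Detector}
A PPT adversary receives $dk$, queries $\Sample$, and outputs $q$. The scheme is \emph{unforgeable} if $\Decode(dk,q)\subseteq\Ideal(q)$ with overwhelming probability.

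\section{Attacks on Existing Schemes Under Key Exposure}

\subsection{Attack on Secret Rotations}
A key holder can undo any rotation and apply the minimal-distortion attack of \cite{ccs}, which pushes the smallest coordinates across zero. By the law of large numbers, flipping a fraction $\tau$ of $d'$ Gaussian signs in this way costs a squared distance of $(g(\tau)+o(1))d'$, where
\[
g(\tau)=\E\big[Z^2\,\mathbf 1\{|Z|\le\Phi^{-1}(\tfrac{1+\tau}2)\}\big].
\]
A detector that counts sign errors therefore has REM4 radius at most $\sqrt{g(1/2)}<0.27$, however good its code is.

The detector of \cite{lc1} tests $d'=d/2$ signs against a threshold $\tau_2$. At the reported value $\tau_2=0.26$, the attack costs about $0.069\sqrt d$. White noise needs about $\tan(\pi\tau_2)\sqrt d\approx1.06\sqrt d$, which is 15 times as much.

\subsection{Attack on Every Sign-Based Detector}
\begin{proposition}\label{prop:sign}
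Suppose that an IND1-secure scheme rejects draws of $\cD$ with overwhelming probability. Suppose also that $\cO(q)$ depends only on $\sgn(qA^\top)$, for an orthonormal matrix $A$ determined by the key. Then the scheme has no REM4 radius above $1/\sqrt2$.
\end{proposition}
\begin{proof}
A Gaussian input has a uniform sign pattern, so a uniform pattern $z$ is rejected with overwhelming probability. Move each coordinate of $YA^\top$ that disagrees with $z$ just across zero. The expected squared cost is $\|Y\|^2/2+o(1)$. By IND1, $\|Y\|^2/d$ concentrates at $1$. By Markov's inequality, for every $\rho>1/\sqrt2$ the cost is at most $\rho\sqrt d$ with constant probability.
\end{proof}

Signs have a second weakness, noted in \cite{lc2}. If the detector ignores scale, an adversary can reach an angle $\theta$ at distance $\sin\theta\,\|Y\|$, while white noise needs about $\tan\theta\,\|Y\|$. This ratio exceeds $\sqrt2$ for $\theta>\pi/4$, which limits the thresholds for which the bound of \cite{lc1} can hold. Our detector tests Euclidean distance, and we use none of the lemmas of \cite{lc1}.

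\section{Proposed Watermark Construction}

\subsection{Cryptographic Primitives}
We use a zero-bit PRC of length $n$, a pseudorandom function (PRF) $F$, and a perfectly correct, strongly unforgeable signature scheme with signatures of fixed length. Strong unforgeability means that an adversary with a signing oracle cannot produce any new valid message--signature pair. The PRF and the signature scheme follow from one-way functions \cite{goldreich}, and hence from the PRC \cite{aacdg}.

\subsection{Embedding and Cuts}
Fix an integer $K\ge1$. Let $\mathrm{rk}:\{\pm1\}^K\to\{0,\dots,2^K-1\}$ number the sign vectors in order of nondecreasing coordinate sum, with ties broken lexicographically. For $v\in(0,1)$ put
\begin{equation}\label{eq:embed}
\mathsf{Embed}(x,v)=\Phi^{-1}\Big(\frac{\mathrm{rk}(x)+v}{2^K}\Big).
\end{equation}
Let $x$ and $v$ be independent and uniform, with $v$ taken to $\lambda-K$ bits. Then $Z=\mathsf{Embed}(x,v)$ is distributed exactly as a coordinate of $\cD$. Moreover,
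\[
S=K^{-1/2}\sum\nolimits_{j=1}^K x_j
\]
is a nondecreasing function of $Z$. All expectations involving $Z$ and $S$ refer to this pair. For $K=1$ this is the usual sign embedding.

A \emph{cut} of $u\in\R^n$ is a vector $(\sgn(u_l-t))_{l\le n}$ for some $t\in\R$. There are at most $n+1$ cuts, and they are found by sorting $u$. They do not change if $u$ is multiplied by a positive number.

\subsection{Requirement on the Parameters}
Let $\clip$ truncate each coordinate to $[-T,T]$, and put $\beta=1-2\tau$. Define
\begin{equation}\label{eq:rho}
\rho^*(\tau)=\sup_{K\ge1,\;T>0}\Big(\E[\clip(Z)\,S]-T\sqrt K\beta\Big).
\end{equation}
Given a rational $\rho\in(0,\rho^*(\tau))$, choose $K$ and positive rational constants $T,\gamma,\alpha,\xi$ such that
\begin{equation}\label{eq:param}
\rho\sqrt{1+\xi}+T\sqrt K(\beta+\alpha)<\gamma<\E[\clip(Z)\,S].
\end{equation}
This is possible by \eqref{eq:rho}, and $\xi$ may be taken as small as we like.

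A \emph{payload} $w=(r,m,\sigma)$ consists of a $\lambda$-bit nonce, a message and a signature. Let $\kappa$ be its length in bits. The latent has $N$ blocks of $n$ coordinates, where $N$ is any polynomially bounded integer with
\begin{equation}\label{eq:N}
N>\kappa n^2/\alpha^2,\qquad d=Nn,\qquad R=\rho\sqrt d.
\end{equation}
Let $\F$ be the field with $P=2^{\lceil\log_2N\rceil}$ elements, and fix distinct $e_1,\dots,e_N\in\F$. Let $f_w$ be the polynomial of degree less than $\kappa$ whose coefficients are the bits of $w$.

\subsection{Watermark Scheme}
Algorithms~\ref{alg:keygen}--\ref{alg:decode} define the scheme. Block $i$ holds $K$ independent encodings. All of them are multiplied by the pad that names the Reed--Solomon symbol $f_w(e_i)$. The coins depend only on the key and the nonce, so the detector can rebuild a sample from its payload.

The mask $\omega_0$ is needed for REM4. A PRF gives no guarantee once its key is known. With the mask, the coins of any one sample are exactly uniform.

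\begin{algorithm}[t]
\caption{Watermark KeyGen}\label{alg:keygen}
\begin{algorithmic}[1]
\State Generate a PRC key $k_1$ and a PRF key $k_2$
\State Generate a signing key $sk$ and verification key $vk$
\State Draw a uniform pad $p_a\in\{\pm1\}^n$ for each $a\in\F$
\State Draw a uniform string $\omega_0$ as long as an output of $F$
\State \Return $dk=(k_1,k_2,(p_a)_a,\omega_0,vk)$ and $k=(dk,sk)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Watermark Sample}\label{alg:sample}
\begin{algorithmic}[1]
\Procedure{Sample}{$k,m$}
\State $r\gets\{0,1\}^\lambda$; \ $\sigma\gets\mathsf{Sign}(sk,r\|m)$
\State \Return $\Latent(dk,(r,m,\sigma))$
\EndProcedure
\Procedure{Latent}{$dk,w=(r,m,\sigma)$}
\State $\omega\gets F_{k_2}(r)\oplus\omega_0$
\State Parse $\omega$ as coins $(\omega_{ij})_{i\le N,j\le K}$ and $v\in(0,1)^{N\times n}$
\For{$i=1,\dots,N$}
\State $a_i\gets f_w(e_i)$
\State $c_{ij}\gets\Enc(k_1;\omega_{ij})$ for $j\le K$
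\State $x_{ij}\gets c_{ij}\odot p_{a_i}$ for $j\le K$
\State $Y_i[l]\gets\mathsf{Embed}((x_{ij}[l])_{j\le K},v_{il})$ for $l\le n$
\EndFor
\State \Return $Y=(Y_1,\dots,Y_N)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Watermark Decode}\label{alg:decode}
\begin{algorithmic}[1]
\Procedure{Cand}{$q=(q_1,\dots,q_N)$}
\For{$i=1,\dots,N$}
\State $L_i\gets\{a:\Dec(k_1,z\odot p_a)=1$ for a cut $z$ of $q_i\}$
\EndFor
\State \textbf{if} some $|L_i|>n^2$ \textbf{then} \Return $\emptyset$
\State \Return all $w$ with $|\{i:f_w(e_i)\in L_i\}|\ge\alpha N$\label{line:gs}
\EndProcedure
\Procedure{Decode}{$dk,q$}
\State $\mathcal M\gets\emptyset$
\For{$w=(r,m,\sigma)\in\Cand(q)$}
\If{$\mathsf{Verify}(vk,r\|m,\sigma)=1$}
\If{$\|q-\Latent(dk,w)\|\le R$}\label{line:test}
\State Add $m$ to $\mathcal M$
\EndIf
\EndIf
\EndFor
\State \Return $\mathcal M$
\EndProcedure
\end{algorithmic}
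\end{algorithm}

Line~\ref{line:gs} of Algorithm~\ref{alg:decode} applies the Guruswami--Sudan algorithm to the points $(e_i,a)$ with $a\in L_i$. There are $M\le Nn^2$ such points, and $\alpha N>\sqrt{\kappa M}$ by \eqref{eq:N}. Hence all three algorithms run in polynomial time.

\section{Security Analysis}

The analysis has two steps. Theorem~\ref{thm:it} uses a well-behaved code and treats key exposure. Theorem~\ref{thm:comp} uses only adaptive robustness and treats oracle access, including undetectability. Both rest on the lemmas below, which are proved in Appendix~\ref{app:proofs}.

\subsection{Supporting Lemmas}

\begin{lemma}[Size of the Radius]\label{lem:radius}
For every $\tau\in(0,1/2)$,
\[
\rho^*(\tau)\ge\sqrt{2/\pi}\,\big(1-e^{-T_\tau^2/2}\big)>0,\quad T_\tau=\Phi^{-1}(\tfrac12+\tau).
\]
As $\beta=1-2\tau$ tends to $0$,
\[
\rho^*(\tau)\ge1-O\big(\beta^{2/3}\sqrt{\ln(1/\beta)}\big).
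\]
\end{lemma}

For example, $\rho^*(0.37)>0.37$, whereas counting sign errors with the same tolerance gives $\sqrt{g(0.37)}<0.17$.

For $a\in\F$, let $Y_i^a$ be the block that $\Latent$ builds from the coins $\omega$ when $a_i=a$. Let $S_i^a=K^{-1/2}\sum_jc_{ij}\odot p_a$. We call $\omega$ \emph{typical} if, for all $i\le N$ and $a\in\F$,
\begin{equation}\label{eq:typ}
\begin{gathered}
\langle\clip(Y_i^a),S_i^a\rangle\ge\gamma n,\qquad\|S_i^a\|^2\le(1+\xi)n,\\
(1-\xi)n\le\|Y_i^a\|^2\le(1+\xi)n.
\end{gathered}
\end{equation}
Since $a$ ranges over $\F$, this condition covers all payloads at once.

\begin{lemma}[Typical Coins]\label{lem:typ}
If $\omega$ is uniform and independent of $k_1$ and the pads, then it is typical with overwhelming probability.
\end{lemma}

Say that block $i$ \emph{survives} in $q$ if some cut of $q_i$ is within Hamming distance $\tau n$ of some $x_{ij}$.

\begin{lemma}[Surviving Blocks]\label{lem:geo}
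Let $Y$ be built from any payload and typical coins. For every $q\in\R^d$ with $\|q-Y\|\le R$, at least $\alpha N$ blocks survive in $q$.
\end{lemma}

\begin{lemma}[Short Lists]\label{lem:lists}
With overwhelming probability over $k_1$ and the pads, $|L_i|<n^2$ for every $q\in\R^d$ and every $i$.
\end{lemma}

\begin{lemma}[Recovery]\label{lem:rec}
Assume that the event of Lemma~\ref{lem:lists} holds, and let $Y$ be built from a payload $w$ and typical coins. Suppose that a positive multiple of $q$ is within distance $R$ of $Y$ and that $w\notin\Cand(q)$. Then there are $i$, $j$ and a cut $z$ of $q_i$ such that $z\odot p_{a_i}$ is within distance $\tau n$ of $c_{ij}$ and is rejected by $\Dec$.
\end{lemma}

\begin{lemma}[No New Centers]\label{lem:forge}
The scheme is unforgeable. Consequently it is sound, and $\Succ(\cA_w,\epsilon)\ge1-\negl(\lambda)$ for every $\epsilon>R$.
\end{lemma}

\subsection{Security Under REM4 (Key Exposure)}

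\begin{theorem}\label{thm:it}
Let the PRC be $\tau$-well-behaved, let $\rho<\rho^*(\tau)$, and choose the parameters as in \eqref{eq:param} and \eqref{eq:N}.
\begin{enumerate}
\item[(a)] With overwhelming probability over the key and the nonce, the following holds for every message $m$. If $Y$ is a sample for $m$ with that nonce, then $m\in\Decode(dk,q)$ for \emph{every} $q$ with $\|q-Y\|\le\rho\sqrt d$.
\item[(b)] The scheme has REM4 radius $\rho$ and is $1$-REM4-secure.
\item[(c)] If a PPT adversary holds $dk$, queries $\Sample$ and outputs $q$, then $\Decode(dk,q)=\Ideal(q)$ with overwhelming probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The mask $\omega_0$ is uniform and independent of the nonce and the rest of the key. So $\omega=F_{k_2}(r)\oplus\omega_0$ is uniform and independent of $k_1$ and the pads. In particular, each $c_{ij}$ is distributed as a fresh encoding. Hence the following three events hold with overwhelming probability:
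\begin{itemize}
\item $\Dec$ accepts every string within distance $\tau n$ of any of the $NK$ encodings $c_{ij}$, by a union bound;
\item $\omega$ is typical, by Lemma~\ref{lem:typ};
\item all lists are short, by Lemma~\ref{lem:lists}.
\end{itemize}
None of them depends on the message, the signature or $q$.

Assume that all three hold. Let $w$ be the payload of $Y$, and let $\|q-Y\|\le R$. The first event contradicts the conclusion of Lemma~\ref{lem:rec}, so $w\in\Cand(q)$. Its signature is valid and $\Latent(dk,w)=Y$. Hence $\Decode$ outputs $m$.

(b) If $\epsilon\le R$, then (a) shows that every adversary has negligible success probability, whatever it knows. If $\epsilon>R$, then $\Succ(\cA_w,\epsilon)\ge1-\negl(\lambda)$ by Lemma~\ref{lem:forge}. In both cases $\Succ(\cA,\epsilon)\le\Succ(\cA_w,\epsilon)+\negl(\lambda)$.

(c) The nonces are independent of the key and can be drawn in advance. By a union bound, (a) holds for all of them, so $\Ideal(q)\subseteq\Decode(dk,q)$. Lemma~\ref{lem:forge} gives the reverse inclusion.
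\end{proof}

\subsection{Security Under IND2 and REM3}

\begin{theorem}\label{thm:comp}
Let the PRC be adaptively $\tau$-robust, let $\rho<\rho^*(\tau)$, and choose the parameters as in \eqref{eq:param} and \eqref{eq:N}. Then the scheme is IND2-secure, has REM3 radius $\rho$, and is $1$-REM3-secure.
\end{theorem}

\begin{proof}
Fix a PPT adversary and consider four experiments.
\begin{itemize}
\item $H_0$ is the real world.
\item $H_1$ answers detector queries with $\Ideal$.
\item $H_2$ also uses fresh uniform coins $\omega$ for each sample.
\item $H_3$ also replaces each $c_{ij}$ by a fresh uniform string.
\end{itemize}
In $H_3$ the $x_{ij}$ are uniform whatever the payload is. By \eqref{eq:embed}, each sample is then a fresh draw of $\cD$, so $H_3$ is the ideal world.

The nonces are distinct with overwhelming probability, and $H_1$ evaluates $F_{k_2}$ only on them. So $H_1$ and $H_2$ are indistinguishable by PRF security, even given $k_1$, the pads and the issued payloads. Since $H_2$ never runs $\Dec$, pseudorandomness of the code makes $H_2$ and $H_3$ indistinguishable.

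The experiments $H_0$ and $H_1$ coincide until the first query with $\Decode(dk,q)\ne\Ideal(q)$. We bound the probability of such a query in $H_1$. The event $\Decode(dk,q)\not\subseteq\Ideal(q)$ is negligible by Lemma~\ref{lem:forge}, because a forger can simulate $\Ideal$ and output a random one of the queries. Otherwise the following event $\mathsf{Miss}$ occurs: some query $q$ is within distance $R$ of an issued sample whose payload is not in $\Cand(q)$.

The event $\mathsf{Miss}$ can be tested efficiently from $k_1$, the pads, the issued payloads and the transcript. So its probabilities in $H_1$ and $H_2$ differ negligibly. In $H_2$, with overwhelming probability, all coins are typical and all lists are short. In that case Lemma~\ref{lem:rec} shows that $\mathsf{Miss}$ yields a rejected string $z\odot p_a$ within distance $\tau n$ of an issued encoding.

An adversary against the PRC can simulate $H_2$ with its encoding oracle. It outputs $z\odot p_a$ for a random query, a random block, a random cut $z$ of that block and a random $a\in\F$. There are polynomially many choices. Adaptive robustness therefore makes $\mathsf{Miss}$ negligible, which proves IND2.

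For removal, treat the challenge as one more sampling query and the adversary's output as one more detector query. The ideal detector accepts every point within distance $R$ of the challenge, so the scheme has REM3 radius $\rho$. Factor $1$ follows as in Theorem~\ref{thm:it}(b).
\end{proof}

\begin{corollary}\label{cor:inst}
Let $\rho<1$ be a constant.
\begin{enumerate}
\item[(a)] Under subexponential LPN, there is an unforgeable, IND2-secure, $1$-REM3-secure scheme with REM3 radius $\rho$.
\item[(b)] If well-behaved PRCs exist for every $\tau<1/2$, there is an unforgeable, IND2-secure, $1$-REM4-secure scheme with REM4 radius $\rho$. This holds in particular under the assumption of Appendix~\ref{app:rs}.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:radius}, choose $\tau<1/2$ with $\rho^*(\tau)>\rho$. Take the code from Section~\ref{sec:prc}, and apply Lemma~\ref{lem:forge} and Theorems~\ref{thm:it} and~\ref{thm:comp}.
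\end{proof}

The same scheme covers the angular measure of \cite{lc2}.

\begin{corollary}\label{cor:angle}
Let $\theta<\pi/2$ satisfy $\sin\theta<\rho^*(\tau)$, with $\cos\theta$ rational. Replace the distance test, both in Line~\ref{line:test} of Algorithm~\ref{alg:decode} and in $\Ideal$, by the test that $q\ne0$ and $\angle(q,Y)\le\theta$. Then unforgeability, Theorem~\ref{thm:it}(a),(c) and the IND2 claim of Theorem~\ref{thm:comp} hold with these cones in place of balls. Under the assumptions of Corollary~\ref{cor:inst}, every angle below $\pi/2$ is therefore attainable.
\end{corollary}
\begin{proof}
Choose $\rho\in(\sin\theta,\rho^*(\tau))$, and choose $\xi$ so small that $\sqrt{1+\xi}\sin\theta\le\rho$. Let $Y$ have typical coins, and let $\angle(q,Y)\le\theta$. The projection of $Y$ onto the line through $q$ is a positive multiple of $q$. Its distance from $Y$ is at most $\|Y\|\sin\theta\le R$, by \eqref{eq:typ}. So Lemma~\ref{lem:rec} applies to $q$. Apart from that lemma, the proofs use only that the test is efficient.
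\end{proof}

\subsection{Tightness}

\begin{theorem}\label{thm:tight}
Consider any sound, IND1-secure scheme.
\begin{enumerate}
\item[(a)] It has no radius $\rho>1$, even against adversaries with no key and no oracle.
\item[(b)] If it has a constant radius $\rho>0$ in a removal model, then it is not $c$-secure in that model for any constant $c<1$.
\item[(c)] If it has REM4 radius $\rho>\sqrt{1-2/\pi}\approx0.603$, then a $\tau$-well-behaved PRC exists for some constant $\tau>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By IND1, for every constant $\xi>0$, a sample satisfies $\|Y\|^2\le(1+\xi)d$ and $\|Y\|_1\ge(\sqrt{2/\pi}-\xi)d$ with overwhelming probability.

(a) The adversary outputs $q=0$, which is rejected by soundness.

(b) Suppose that the scheme is $c$-secure with $c<1$, and that some adversary succeeds with overwhelming probability at budget $\epsilon$. Then so does white noise of magnitude $c\epsilon$. This is itself an adversary with budget $\sqrt c\,\epsilon$, where the slack covers rounding. Start from $\epsilon=2\sqrt d$, using (a), and repeat a constant number of times. We obtain a successful adversary with budget below $\rho\sqrt d$, a contradiction.

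(c) We may assume $\rho<1$. Fix a dyadic $b$ with $\sqrt{1-\rho^2}<b<\sqrt{2/\pi}$. Encode by $\sgn(Y)$ for a fresh sample $Y$, and decode $z\in\{\pm1\}^d$ by $\cO(bz)$. This code inherits pseudorandomness and soundness from the scheme. Let $d_H(z,\sgn Y)\le\tau d$. By Cauchy--Schwarz, for small enough $\tau$ and $\xi$,
\[
\langle z,Y\rangle\ge\|Y\|_1-2\sqrt{\tau d}\,\|Y\|\ge bd.
\]
Hence $\|bz-Y\|^2\le(1+\xi-b^2)d\le\rho^2d$, again for small $\xi$. A REM4 adversary can try all such $z$. So with overwhelming probability all of them are accepted.
\end{proof}

\subsection{False Positives and Inversion Errors}
By Lemma~\ref{lem:forge}, every efficiently generated input that is independent of the key is rejected with overwhelming probability.

Suppose that one asks only that draws of $\cD$ be rejected. The limit on the radius then rises to $\sqrt2$, because the adversary can still output an independent Gaussian. This limit is attained too, at the price of unforgeability. Fix $\delta\in(0,1/2)$ and $\xi\le\delta$. Accept every $q$ with $\|q\|^2\le(1-\delta)d$, and run $\Decode$ on all other inputs with squared test radius $(2-4\delta)d$. Draws of $\cD$ are still rejected. Now let $\|q\|^2>(1-\delta)d$ and $\|q-Y\|^2\le(2-4\delta)d$ for a typical $Y$. Then $\langle q,Y\rangle\ge\delta d$, $\|Y\|\le\sqrt{2d}$ and $\|q\|\le3\sqrt d$. So $\cos\angle(q,Y)\ge\delta/5$. For $\tau$ close enough to $1/2$, the payload is recovered as in Corollary~\ref{cor:angle}.

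Theorem~\ref{thm:it}(a) needs no model of the inversion error. An error of norm $\Delta$ leaves a guaranteed budget of $R-\Delta$, even if it depends on the key.

\section{Discussion}

\subsection{Computational Limitations and Tradeoffs}
The construction is not practical as it stands. Condition \eqref{eq:N} requires $d>\kappa n^3/\alpha^2$, far above the latent dimensions of current models, and we report no experiments. For a fixed $\tau$, our radius can be well below what a secret rotation gives against an adversary without the key. We overtake that approach by letting $\tau$ approach $1/2$, which zero-bit codes permit. Codes that must decode a message uniquely stop at $1/4$ \cite{aacdg}.

\subsection{What Key Exposure Still Costs}
Undetectability cannot hold against someone who has $dk$, since the detector is itself a distinguisher. It continues to hold against everyone else. Exposure of $sk$ allows forgery, but still does not help removal. Also, unforgeability at a large radius certifies only that the input is within that radius of an issued latent.

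\subsection{The Assumption}
The instantiation of Theorem~\ref{thm:it} rests on a recent conjecture, whose concrete security is examined in \cite{ls}. We do not know how to base it on LPN or LWE. By Theorem~\ref{thm:tight}(c), doing so would give well-behaved binary PRCs from the same assumption. That converse yields some constant $\tau$, and we do not show that $\tau\to1/2$ is necessary.

\section{Related Works}

\subsection{Removal-Resistant Latent Watermarks}
The closest works are \cite{lc1,lc2}, both of which build on \cite{ccs,gzs}. The idea of deriving the coins from an embedded nonce, re-encoding, and comparing with the input is due to \cite{aacdg} for binary codes, and \cite{lc2} applies it to latents. The latter also retries after a failed candidate. Gaussian Shading \cite{shading} places several bits in one coordinate through Gaussian quantiles. We order the quantiles by Hamming weight, which makes the coordinate nearly linear in the bits. The new ingredients here are this embedding, its worst-case analysis through cuts, and the passage from a zero-bit detector to lists that are short on every input.

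\subsection{Codes and Public Detection}
Christ, Golowich, Gunn, Moitra and Wichs \cite{cggmw} introduced PRCs that resist an unbounded key holder, for substitutions and edits, and applied them to text. Placing such a code in the signs is subject to Proposition~\ref{prop:sign}. Multi-bit marks were built from zero-bit ones in \cite{cg,chs}. Concatenation with a list-recoverable outer code is standard \cite{gi}, and trying every threshold recalls Forney's generalized minimum distance decoding \cite{forney}. Filtering a list by signatures is due to Micali, Peikert, Sudan and Wilson \cite{mpsw}. Signatures give unforgeable watermarks in \cite{cg,fairoze,lss}.

\section{Conclusion}
A latent-based watermark does not need a hidden decision boundary to resist removal. Given worst-case zero-bit PRCs, one can make the boundary a sphere of nearly the largest possible radius and publish the detector. Every adversary is then no stronger than white noise of equal magnitude. Under subexponential LPN, the same factor and radius hold against adaptive detector queries. Reaching practical dimensions, and obtaining security under key exposure from a standard assumption, remain open.

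\section{Ethics Considerations}
This work involves no human subjects, data or deployed system. Its attacks need the secret key and adapt a published method. Its guarantees concern latents, and should not be presented as guarantees against edits in pixel space.

\appendices
\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Take $K=1$ and $T=T_\tau$. Then $S=\sgn Z$ and $\Pr[|Z|>T]=\beta$. Hence
\[
\E[\clip(Z)S]-T\beta=\E\big[|Z|\,\mathbf 1\{|Z|\le T\}\big],
\]
which equals $\sqrt{2/\pi}\,(1-e^{-T^2/2})$.

For general $K$, the number $B=(K+\sqrt KS)/2$ of positive entries of $x$ is binomial and nondecreasing in $Z$. Tusn\'ady's inequality gives $|S-Z|\le(2+Z^2/4)/\sqrt K$. Therefore
\[
\E(S-Z)^2\le\frac{4+1+3/16}{K}<\frac6K.
\]
Since $\E S^2=\E Z^2=1$, it follows that $\E[ZS]\ge1-3/K$.

Let $\varphi$ be the normal density. For $s\ge0$ we have $\varphi(T+s)\le e^{-T^2/2}\varphi(s)$. So
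\[
\E(Z-\clip Z)^2=2\int_0^\infty s^2\varphi(T+s)\,ds\le e^{-T^2/2}.
\]
By Cauchy--Schwarz,
\[
\rho^*(\tau)\ge1-3/K-e^{-T^2/4}-T\sqrt K\beta.
\]
Now take $K=\lceil\beta^{-2/3}\rceil$ and $T=2\sqrt{\ln(1/\beta)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typ}]
Suppose first that the $c_{ij}$ are independent uniform strings. Fix $i$, $a$ and the pads. The $n$ coordinate pairs of $(Y_i^a,S_i^a)$ are then independent copies of $(Z,S)$. The variables $\clip(Z)S$ and $S^2$ are bounded. The first has mean above $\gamma$ by \eqref{eq:param}, and the second has mean $1$. The variable $Z^2$ is subexponential with mean $1+o(1)$. By the inequalities of Hoeffding and Bernstein, \eqref{eq:typ} fails with probability $e^{-\Omega(n)}$. A union bound over the $NP$ pairs $(i,a)$ leaves a negligible failure probability.

Typicality can be tested efficiently from the $c_{ij}$, the pads and $v$, without $k_1$. When $\omega$ is uniform, the $c_{ij}$ are $NK$ fresh encodings. By pseudorandomness, the failure probability is negligible for them too.
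\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
For every real $u$,
\[
\clip(u)=\frac12\int_{-T}^T\sgn(u-t)\,dt.
\]
Suppose that block $i$ does not survive. Every cut $z$ of $q_i$ then has $\langle z,x_{ij}\rangle=n-2d_H(z,x_{ij})<\beta n$ for every $j$. Integrating over $t$ gives $\langle\clip(q_i),x_{ij}\rangle\le T\beta n$. With $S_i=K^{-1/2}\sum_jx_{ij}$, this yields
\[
\langle\clip(q_i),S_i\rangle\le T\sqrt K\beta n.
\]
For a surviving block, the same inner product is at most $T\sqrt Kn$.

Put $\mathbf S=(S_1,\dots,S_N)$, and suppose that fewer than $\alpha N$ blocks survive. Summing over the blocks gives
\[
\langle\clip(q),\mathbf S\rangle\le T\sqrt K(\beta+\alpha)d.
\]
Summing \eqref{eq:typ} over $i$, with $a=a_i$, gives $\langle\clip(Y),\mathbf S\rangle\ge\gamma d$ and $\|\mathbf S\|^2\le(1+\xi)d$. Truncation does not increase distances. Therefore
\begin{align*}
\rho\sqrt{1+\xi}\,d&\ge\|Y-q\|\,\|\mathbf S\|\\
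&\ge\langle\clip(Y)-\clip(q),\mathbf S\rangle\\
&\ge\big(\gamma-T\sqrt K(\beta+\alpha)\big)d.
\end{align*}
This contradicts \eqref{eq:param}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
Let $\mu$ be the fraction of $\{\pm1\}^n$ that $\Dec(k_1,\cdot)$ accepts. By soundness, $\E\mu$ is negligible. Since $P$ is polynomial, Markov's inequality gives $\mu\le1/P$ with overwhelming probability. Fix such a key $k_1$.

For a fixed $z\in\{\pm1\}^n$, the $P$ strings $z\odot p_a$ are independent and uniform. The probability that at least $n$ of them are accepted is at most $\binom Pn\mu^n\le1/n!$. Take a union bound over $z$. Except with probability $2^n/n!$, \emph{every} $z$ is accepted under at most $n-1$ pads. A block has at most $n+1$ cuts, so $|L_i|\le(n+1)(n-1)<n^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Scaling $q$ by a positive number does not change its cuts. So at least $\alpha N$ blocks survive in $q$, by Lemma~\ref{lem:geo}. The lists are short, so $\Cand$ reaches Line~\ref{line:gs}. Since $w\notin\Cand(q)$, fewer than $\alpha N$ indices satisfy $a_i\in L_i$. Hence some surviving block $i$ has $a_i\notin L_i$.

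Take a cut $z$ of $q_i$ and an index $j$ with $d_H(z,x_{ij})\le\tau n$. Multiplying by the pad gives $d_H(z\odot p_{a_i},c_{ij})\le\tau n$. The string $z\odot p_{a_i}$ is rejected, because $a_i\notin L_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forge}]
Suppose that $m\in\Decode(dk,q)\setminus\Ideal(q)$, and let $w=(r,m,\sigma)$ be the candidate responsible. If $\Sample$ had issued $w$, then $\Latent(dk,w)$ would be an issued latent with message $m$ within distance $R$ of $q$. This would give $m\in\Ideal(q)$. So $w$ was not issued, and $(r\|m,\sigma)$ is a new valid pair.

A signature forger is given $vk$ and generates the rest of $dk$ itself. It simulates $\Sample$ with its signing oracle, computes $\Cand(q)$, and outputs this pair. Strong unforgeability makes the event negligible.

If no sample has been issued, then $\Ideal(q)$ is empty, which gives soundness. In the white-noise experiment, one sample is issued and the perturbed point is at distance at least $\epsilon>R$ from it. So $\Ideal(q)$ is again empty, and the point is rejected with overwhelming probability.
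\end{proof}

\section{Well-Behaved Codes from Permuted Reed--Solomon Codes}\label{app:rs}

This appendix specializes the approach of \cite{cggmw} and is included for completeness. Let $Q=2^b=\Theta(\lambda)$. The key consists of a random ordering $t_1,\dots,t_{Q-1}$ of the nonzero elements of $\F_Q$ and independent random bijections $\pi_i:\F_Q\to\{\pm1\}^b$. To encode, draw a uniform polynomial $f$ of degree less than $\lceil Q^\delta\rceil$ and form the symbols $\pi_i(f(t_i))$. Then replace each symbol by a uniform one, independently with probability $\eta$. The length is $n=(Q-1)b$.

\begin{assumption}[Permuted Reed--Solomon]
For all constants $\delta,\eta\in(0,1)$, polynomially many such encodings under one key are computationally indistinguishable from uniform.
\end{assumption}

This is the permuted codes assumption \cite[Definition 3.1]{cggmw} for Reed--Solomon codes of polynomial dimension. We need it for no other family of codes. The case $\delta=1/5$ is singled out in \cite[Conjecture 3.2]{cggmw}, and it suffices for $\tau<0.24$. Larger $\tau$ requires smaller $\delta$.

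\begin{proposition}
Under this assumption, a $\tau$-well-behaved PRC exists for every constant $\tau<1/2$.
\end{proposition}
\begin{proof}
Fix $\tau'\in(\tau,1/2)$, and let $h<1$ be its binary entropy. Take $\delta<1-h$ and $\eta=(1-\tau/\tau')/3$. On input $z=(z_1,\dots,z_{Q-1})$, form the lists
\[
L_i'=\{a\in\F_Q:d_H(\pi_i(a),z_i)\le\tau'b\}.
\]
Each has at most $Q^h$ elements. Accept if some $f$ of degree less than $\lceil Q^\delta\rceil$ has $f(t_i)\in L_i'$ for at least $\eta(Q-1)$ indices. For large $Q$ we have $\eta^2(Q-1)>\lceil Q^\delta\rceil Q^h$, so the Guruswami--Sudan algorithm decides this in polynomial time.

\emph{Robustness.} With overwhelming probability, the encoder replaces at most $2\eta(Q-1)$ symbols. Let $z$ be any string within distance $\tau n$ of the encoding. By Markov's inequality, at least $3\eta(Q-1)$ of its symbols have at most $\tau'b$ errors. At least $\eta(Q-1)$ of these were not replaced, so $z$ is accepted.

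\emph{Soundness.} Fix $z$, the ordering and $f$. The events $f(t_i)\in L_i'$ are independent, and each has probability at most $Q^{h-1}$. By a union bound over $f$ and over the set of agreeing indices, $z$ is accepted with probability at most
\[
Q^{\lceil Q^\delta\rceil}\,2^{Q}\,Q^{-(1-h)\eta(Q-1)}=2^{-\Omega(Q\log Q)}.
\]
Pseudorandomness is the assumption itself.
\end{proof}

\end{document}
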